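# Epitome-driven MRF segmentation: an approximation scheme in *every* fixed dimension d ≥ 2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Markov Random Field (MRF) segmentation with an *epitome*: a prescribed histogram over β bins, enforced exactly or through separable convex penalties. Our setting is a voxel grid of fixed dimension d ≥ 2 and bounded aspect ratio, or more generally a graph with d-dimensional volume growth and a Poincaré inequality. For pairwise costs in [0,1], we reduce the problem to segmentation *without* an epitome, losing only ε times the boundary area. The reduction is deterministic and runs in time $(q\beta/\varepsilon)^{O(\beta/\varepsilon^d)}$ times a fixed polynomial, where q is the number of labels. For nonnegative energies whose smoothness weights have bounded ratio, this gives a factor 1+ε for foreground extraction and 2+ε for Potts models, even when every bin count must be met exactly. In particular, minimum bisection has an efficient approximation scheme on these graphs when the weight ratio is bounded. We also show that exponential dependence on β is necessary under Gap-ETH, and that no constant factor is achievable in polynomial time for unbounded β unless P = NP.

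## 1 Introduction

A graph cut finds a region with a cheap boundary, but it cannot be told *which* region is wanted. To extract specific white matter structures from 3-D Diffusion Tensor images, Motwani et al. [1] supply this information as an epitome, a histogram over a codebook of features, and penalize the squared deviation of the foreground from it. Their work raises a basic question: how much of the guarantee of ordinary MRF segmentation survives when an epitome is added?

There are reasons to expect that little does. With a single bin the model already contains minimum bisection. A 3-D volume offers no planar duality. Lagrangian relaxation returns a mixture of segmentations whose *average* histogram is right, although none of them need be close to the target.

We show that essentially the whole guarantee survives, at a computational price determined by the codebook size and the accuracy. The reason is a match between two geometric scales. Suppose the desired structure has boundary area P, and choose s with $\beta s^{d-1}\approx\varepsilon P$. A mixture that stays within about εsP voxels of one fixed labeling can be rounded, preserving its histogram, at cost O(εP). The structure itself is this close to a union of blocks of side εs, and that union has only $O(\beta/\varepsilon^d)$ boundary faces, *however large or irregular the structure is*. Trying all such unions gives a polynomial-time scheme for fixed β. A further argument locates a suitable union without trying its positions, which removes β and ε from the exponent of the image size.

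The **key contributions** are as follows. **(i)** For pairwise costs in [0,1] on d-dimensional graphs, we give a black-box reduction from epitome segmentation to ordinary segmentation with additive loss εP (Theorem 1). Unary terms are arbitrary. **(ii)** For nonnegative energies with bounded weight ratio, we obtain factors 1+ε (two labels) and 2+ε (Potts), with soft or exact histograms (Corollary 1). **(iii)** Under Gap-ETH, for two labels and unit weights, our trade-off between running time and any fixed approximation factor α ≥ 2 is optimal up to a logarithm in the exponent (Theorem 2).

## 2 Preliminaries

### 2.1 Markov Random Fields on d-dimensional graphs

Let $G=(V,\mathcal N)$ be a connected graph on n voxels, and let B(v,r) denote a ball in its shortest-path metric. Fix integers d ≥ 2 and K. We call G **d-dimensional** if the following hold for all v and all integers r ≥ 0.

- **(G1)** $|B(v,r)|\le K(r+1)^d$. If $r\le\operatorname{diam}G$, also $|B(v,r)|\ge (r+1)^d/K$.
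- **(G2)** For every $S\subseteq V$, $\min(|B(v,r)\cap S|,\,|B(v,r)\setminus S|)$ is at most Kr times the number of edges inside B(v,Kr) with exactly one end in S.

Throughout, C denotes a constant depending only on d and K, which may change between occurrences. Constants in O(·) have the same dependence.

**Voxel grids qualify.** Let V be a box in $\mathbb Z^d$ with bounded aspect ratio. Suppose $\mathcal N$ contains all nearest-neighbor edges and only edges of $\ell_\infty$-length at most a constant R. This covers the 18-neighbor volumes of [1]. Graph distance is comparable to $\ell_\infty$-distance, which gives (G1). For (G2), let r ≥ 1 and $Q=V\cap(v+[-Rr,Rr]^d)$, so that $B(v,r)\subseteq Q\subseteq B(v,dRr)$. Join each ordered pair in Q by changing the coordinates in order. Each edge lies on at most 3Rr|Q| paths. If e edges inside Q leave S, then $|Q\cap S|\,|Q\setminus S|\le 3Rr|Q|e$, so the smaller side has at most 6Rre voxels.

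An *r-net* is a maximal set of voxels at pairwise distances greater than r. We use the following **packing bound** repeatedly: a ball of radius $R\ge r$ contains at most $C((R+1)/(r+1))^d$ points of an r-net. Indeed, if there are two such points then r < diam G, and (G1) applies to the disjoint balls of radius ⌊r/2⌋ around them.

A segmentation is a labeling $x\in[q]^V$, where q ≥ 2. Its MRF energy is

$$E(x)=w(x)+\theta(x),\qquad w(x)=\sum_v w_v(x_v),\qquad \theta(x)=\sum_{uv\in\mathcal N}\theta_{uv}(x_u,x_v).$$

All data are rational. The unary terms are arbitrary, and $0\le\theta_{uv}\le1$. We write Per(x) for the number of edges whose ends have different labels, and D(x,y) for Hamming distance.

Fix ρ ≥ 1. A **ρ-solver** takes a set $\mathcal N'\subseteq\mathcal N$ and arbitrary unary terms w′, and returns a labeling y with

$$w'(y)+\theta_{\mathcal N'}(y)\le w'(x)+\rho\,\theta_{\mathcal N'}(x)\quad\text{for all }x,$$

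where $\theta_{\mathcal N'}$ sums only over $\mathcal N'$. For Potts terms $c_{uv}[x_u\ne x_v]$ with two labels, a minimum cut is a 1-solver [5]. Ordered labels with convex priors also have a polynomial-time 1-solver [6]. For Potts terms with any number of labels, the derandomized rounding of [7] costs at most the fractional unary cost plus twice the fractional pairwise cost. Applied to the LP optimum for $w'+2\theta_{\mathcal N'}$, it is a 2-solver.

### 2.2 From cosegmentation toward guarantees for epitomes

Histogram matching underlies cosegmentation. Rother et al. [2] optimize an $\ell_1$ penalty locally, Mukherjee et al. [3] obtain half-integral solutions for a squared penalty, and Hochbaum and Singh [4] gain tractability by replacing the penalty with a reward. Lagrangian methods handle general linear statistics [8, 9]. The labeling returned in [8] is optimal for the statistics it attains, which may differ from the target.

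Motwani et al. state a factor 4 for rounding a roof dual [1, Theorem 1]. The statement concerns their objective after a constant has been dropped, and its proof is deferred to a longer version. Theorem 2 below shows that, without further assumptions, no such guarantee holds for their nonnegative energy unless P = NP.

For minimum bisection, Räcke [10] gives a factor O(log n) on general graphs. Fox et al. [11] give a planar scheme that relaxes the balance, and unweighted solid 2-D grids can be solved exactly [13]. With several bins, Inamdar et al. [12] relax the counts and take the cut size as a parameter. We know of no earlier approximation scheme for the weighted 3-D problem with exact counts, even with one bin.

Several of our tools are borrowed. The partitions use random-radius ball carving, as in [16]. Majority coarse-graining is familiar from the Wulff construction [17]. The use of an approximate solver inside the ellipsoid method follows Carr and Vempala [18], and the hashing step is color-coding [21]. Our rounding iterates the Shapley–Folkman argument [14] by subdividing the undecided pieces, as Alon and Graur [15] do for necklaces. Lemma 4 is related in spirit to the integer programming method of Dadush et al. [20], which cuts a body until approximate solutions become useful.

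## 3 Optimization Model

The bins $\mathcal H_1,\dots,\mathcal H_\beta$, with β ≥ 1, are disjoint subsets of $V\times[q]$. The histogram of x is given by $h_b(x)=|\{v:(v,x_v)\in\mathcal H_b\}|$. Each bin has a convex penalty $\psi_b$, given as a table on {0,…,n} and interpolated linearly. We minimize

$$F(x)=w(x)+\theta(x)+\Psi(h(x)),\qquad \Psi(h)=\sum_b\psi_b(h_b).\tag{1}$$

Up to scaling, the model of [1] is the two-label Potts case in which the bins count foreground voxels by codeword and $\psi_b(t)=\lambda(t-\hat{\mathcal H}_b)^2$. Our benchmark is

$$F_\rho(x)=w(x)+\rho\,\theta(x)+\Psi(h(x)).$$

We write I for the input length, including that of ε.

A **mixture** π is an explicitly listed probability distribution on labelings. For a labeling T and μ > 0, define

$$\Phi(\pi,T)=\mathbb E_{y\sim\pi}\big[E(y)+\mu D(y,T)\big]+\Psi\big(\mathbb E_{y\sim\pi}h(y)\big).\tag{2}$$

For fixed T this is convex in π. The term μD discourages mixtures of very different shapes.

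The algorithm tries every value $P\in\{1,\dots,|\mathcal N|\}$ for the perimeter of the labeling it competes with. We may assume ε ≤ β, since decreasing ε to β does not affect the claimed running times. Let $s\in\{1,2,4,\dots\}$ be largest with $\beta s^{d-1}\le\varepsilon P$, and take s = 1 if there is none. Then

$$\beta(s^{d-1}-1)\le\varepsilon P<\beta(2s)^{d-1}.\tag{3}$$

Set $r=\lfloor\varepsilon s\rfloor$ and μ = A/s, where A is the constant in (5) below. Section 4 finds a pair (π,T) with small Φ, and Section 5 rounds it.

## 4 Reparameterization and Template Construction

### 4.1 Replacing walls by unary terms

Given a partition of V into cells, a *wall* is an edge between different cells.

**Lemma 1.** *For each integer t ≥ 1, one can construct t partitions of V in time poly(n,t) such that every cell lies in a ball of radius 2t, every ball of radius t meets at most C cells of each partition, and every edge is a wall in at most C partitions. For t = 1 the cells are single voxels.*

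*Proof.* For t = 1 the claims follow from (G1). Otherwise order a t-net. For each $a\in\{t,\dots,2t-1\}$, assign every voxel to the first net point within distance a. The first claim is immediate and the second follows from packing. If uv is a wall, the earlier of its two centers p satisfies $a=\min(\operatorname{dist}(p,u),\operatorname{dist}(p,v))$. Since $p\in B(u,2t)$, there are at most C possibilities for p, and hence for a. ∎

We call these the partitions *at scale t*. Given a reference labeling T, replace the pairwise term of each wall by

$$\bar\theta_{uv}(a,b)=\theta_{uv}(T_u,T_v)+[a\ne T_u]+[b\ne T_v].$$

This is a sum of unary terms. Since $\theta_{uv}\in[0,1]$,

$$\theta_{uv}(a,b)\le\bar\theta_{uv}(a,b)\le\theta_{uv}(a,b)+2[a\ne T_u]+2[b\ne T_v].\tag{4}$$

The resulting energy $\bar E$ is thus a sum over cells, and $\bar E\ge E$. Degrees are bounded by (G1). Averaging (4) over the t partitions therefore gives a constant A such that, for every π and T, some partition at scale t has

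$$\mathbb E_\pi\bar E(y)\le\mathbb E_\pi\big[E(y)+(A/t)\,D(y,T)\big].\tag{5}$$

### 4.2 Templates

For an integer r ≥ 0, assign every voxel to a nearest point of a fixed r-net. Call the resulting sets *blocks*. The block of p contains $B(p,\lfloor r/2\rfloor)$ and lies in B(p,r). Unless there is only one block, each has at least $(r+1)^d/C$ voxels.

A **template** is a labeling that is constant on blocks. Its *complexity* is the number of pairs of adjacent blocks with different labels. The template *of x* gives each block its most frequent label under x.

**Lemma 2.** *The template T of x satisfies $D(x,T)\le Cr\operatorname{Per}(x)$ and has complexity at most $C\operatorname{Per}(x)/(r+1)^{d-1}$. Moreover, some constant labeling ℓ satisfies $D(x,\ell)\le C\operatorname{Per}(x)^{d/(d-1)}$.*

*Proof.* For r = 0 we have T = x, so let r ≥ 1. For a net point p, the ball B(p,4r) contains the block of p and all adjacent blocks. Let $a_p$ be the most frequent label in this ball, and let $m_p$ count its voxels with other labels. Let $P_p$ count the edges inside B(p,4Kr) whose ends have different labels.

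Apply (G2) to each label other than $a_p$ and sum. This gives $m_p\le 8KrP_p$. By packing, $\sum_pP_p\le C\operatorname{Per}(x)$. The block of p contributes at most $m_p$ to D(x,T), which proves the first bound.

Suppose T labels the block of p differently from an adjacent block. One of the two has a template label other than $a_p$, so at least half of its voxels count toward $m_p$. Hence $P_p\ge(r+1)^{d-1}/C$. Each block has at most C neighbors, and the complexity bound follows.

Finally, take the least r for which the complexity bound is below 1. Then $r\le C\operatorname{Per}(x)^{1/(d-1)}$, and T is constant because G is connected. ∎

Now use the parameters of Section 3. If Per(x) = P, Lemma 2 and (3) show that the template T of x satisfies

$$\mu D(x,T)\le C\varepsilon P,\qquad \text{complexity}(T)\le M:=\lceil C\beta/\varepsilon^d\rceil.\tag{6}$$

### 4.3 Optimizing for one template

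Consider an energy $g=u+\theta_{\mathcal N'}$ on a subset of the voxels, where u is unary and $\mathcal N'$ lies inside the subset. Put $g^\rho=u+\rho\theta_{\mathcal N'}$. Labelings and histograms are restricted to this subset.

**Lemma 3.** *Let $R\subset\mathbb R^{\beta+1}$ be a rational polytope given by linear inequalities, possibly with auxiliary variables. In polynomial time, using the solver, one can either find a mixture π and a number $t\ge\mathbb E_\pi g$ with $(\mathbb E_\pi h,t)\in R$, or correctly report that $(h(x),g^\rho(x))\notin R$ for every x.*

*Proof.* Assume R is nonempty. Consider the following system in $(\lambda,\lambda_0,\sigma)$:

$$\lambda_0\ge0,\qquad \lambda\cdot h+\lambda_0t\le\sigma\ \text{ for all vertices }(h,t)\text{ of }R,\qquad \lambda\cdot h(y)+\lambda_0g(y)\ge\sigma+1\ \text{ for all }y.$$

The ellipsoid method decides feasibility of a system whose inequalities have polynomial bit length, using polynomially many separation queries [19, Ch. 6]. At a query point we check the first two conditions by linear programming. If they hold, we find y with

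$$\lambda\cdot h(y)+\lambda_0g(y)\le\lambda\cdot h(x)+\lambda_0g^\rho(x)\quad\text{for all }x.$$

The function λ·h is unary, so this takes one solver call if $\lambda_0>0$ and a voxelwise minimization otherwise. If the inequality for y holds, every point $(h(x),g^\rho(x))$ is separated from R, and we stop and report this. Otherwise we return that violated inequality.

If we never stop in this way, the method ends with an infeasible subsystem of polynomial size. Take the convex hull of the points (h(y),g(y)) occurring in it, and extend it upward in the last coordinate. This polyhedron cannot be strictly separated from R, so it meets R. A linear program finds π and t. ∎

### 4.4 Choosing among templates

Enumerating templates costs $(qn)^{O(M)}$, because their pieces may lie anywhere. Choosing pieces whose histograms add up to a target resembles a subset sum problem. The next lemma shows that such a problem becomes tractable if each choice may be slightly impure. All norms are $\ell_\infty$.

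**Lemma 4.** *Let $Y_1,\dots,Y_k\subseteq\mathbb R^m$ be arbitrary sets. Let 1/η ≥ 2 and U ≥ 1 be integers, and let τ ∈ (0,1] be rational. An oracle, given i and a rational parallelepiped R, returns a point of $Y_i\cap R$ or "none". Suppose there are unknown points $p_i$ with $\sum_i p_i=0$ such that the cubes $Z_i=p_i+[-\tau,\tau]^m$ lie in $[-U,U]^m$, and the oracle returns a point whenever R meets $Z_i$.*

*Then one can find returned points $y_i\in Y_i$, and convex combinations $z_i$ of returned points of $Y_i$, such that*

$$\sum_i\big((1-\eta)y_i+\eta z_i\big)=0.\tag{7}$$

*The time is $(km/\eta)^{O(m)}$ times a polynomial in log(2U/τ) and the length of the oracle's answers. Queries have bit length polynomial in m and $\log(kU/(\eta\tau))$. If no such $p_i$ exist, the procedure either achieves (7) or reports failure within the same bounds.*

*Proof.* Put N = 8km/η. We maintain an invertible matrix Γ and integer vectors $c_i$ such that

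$$\|\Gamma y-c_i\|\le N\quad\text{for all }i\text{ and all }y\in Z_i.\tag{8}$$

Initially Γ is the identity divided by U, and $c_i=0$. Each round either achieves (7) or doubles |det Γ|.

*Sampling.* For each i and each integer vector a with $\|a-c_i\|\le N$, query $\{y:\|\Gamma y-a\|\le1/2\}$. Let $W_i$ be the set of answers. By (8), every $y\in Z_i$ has some $y'\in W_i$ with $\|\Gamma(y-y')\|\le1$.

Choose one successful query $a_i$ for each i so that $\|\sum_i a_i\|\le k/2$. Rounding the vectors $\Gamma p_i$ shows that such a choice exists. Dynamic programming finds one, since the partial sums of $a_i-c_i$ take at most $(2kN+1)^m$ values. Let $y_i$ be the corresponding answers and put $e=\Gamma\sum_i y_i$. Then $\|e\|\le k$.

*Correction.* Test by linear programming whether $\Gamma\sum_i z_i=-(1/\eta-1)e$ for some $z_i\in\operatorname{conv}W_i$. If so, (7) holds. Otherwise we obtain a separating vector φ with $\|\varphi\|=1$. Writing $M_i=\max_{y\in W_i}\varphi\cdot\Gamma y$, we have

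$$\sum_iM_i<-(1/\eta-1)\,\varphi\cdot e\le km(1/\eta-1).$$

Every $y\in Z_i$ satisfies $\varphi\cdot\Gamma y\le M_i+m$. Consequently

$$\varphi\cdot\Gamma p_i=-\sum_{j\ne i}\varphi\cdot\Gamma p_j\ge-\sum_{j\ne i}(M_j+m)\ge M_i-km/\eta.$$

If $y\in Z_i$, then also $2p_i-y\in Z_i$. Applying the upper bound to this reflected point gives $\varphi\cdot\Gamma y\ge M_i-2km/\eta-m$. Thus all the cubes lie in thin parallel slabs:

$$|\varphi\cdot\Gamma y-M_i|\le3km/\eta\quad\text{for }y\in Z_i.\tag{9}$$

*Rescaling.* Round the coordinates of 2φ to the nearest multiples of 1/N, obtaining f. Some coordinate j has $f_j=\pm2$. Replace row j of Γ by $f^{\mathsf T}\Gamma$, which doubles |det Γ|. By (8) and (9), for $y\in Z_i$ the new j-th coordinate is within 6km/η + m of

$$2M_i+(f-2\varphi)\cdot c_i.$$

Replace the j-th coordinate of $c_i$ by an integer nearest to this number. Since 6km/η + m + 1 ≤ N, invariant (8) is preserved.

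Comparing volumes in (8) gives $|\det\Gamma|\le(N/\tau)^m$. So we succeed within $1+m\log_2(NU/\tau)$ rounds. We report failure if this limit is exceeded or no choice of the $a_i$ exists. Each round adds O(log N) bits to the entries of Γ and $c_i$, which gives the stated bounds. ∎

**Proposition 1.** *Given P, one can compute a list of pairs (π,T′) such that, for every x with Per(x) = P, some pair satisfies $\Phi(\pi,T')\le F_\rho(x)+C\varepsilon P$. The time and number of solver calls can be bounded by*

*(a) $(qn)^{O(M)}\operatorname{poly}(I)$, or*

*(b) $(q\beta/\varepsilon)^{O(M)}\operatorname{poly}(I)$ when ε ≤ 1.*

*Proof.* Fix x and let T be its template. Let U be an integer of polynomial bit length that exceeds, by at least 1+ε, both n and the absolute values of all energies used below.

**(a)** A template of complexity at most M is specified by at most M adjacent pairs of blocks, together with labels for the at most M+1 components left when those adjacencies are deleted. Enumerate these $(qn)^{O(M)}$ templates T′. For each, apply Lemma 3 with $g=E+\mu D(\cdot,T')$ and

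$$R=\{(h,t):h\in[0,n]^\beta,\ -U\le t\le\Lambda-\Psi(h)\}.$$

A success gives $\Phi(\pi,T')\le\Lambda$. For T′ = T, every $\Lambda\ge\Lambda^*:=F_\rho(x)+\mu D(x,T)$ succeeds. Binary search over the multiples of ε in [−U,U] ends at a success whose predecessor failed or is out of range. That success has $\Lambda\le\Lambda^*+\varepsilon$, and (6) finishes the proof.

**(b)** We split the image into groups, each needing only one local piece of T, and apply Lemma 4.

*Regions.* Try every label for the constant labeling ℓ of Lemma 2. By (3), $P^{1/(d-1)}\le2s\beta/\varepsilon$, so

$$D(x,\ell)\le CPs\beta/\varepsilon\le C\beta^2s^d/\varepsilon^2.\tag{10}$$

Put $L=s\lceil\beta/\varepsilon^2\rceil$. Try every partition at scale L, calling its cells *regions*, and reparameterize its walls with reference labeling ℓ. By (5) and (10), one choice has

$$\bar E(x)\le E(x)+C\varepsilon P.\tag{11}$$

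*Groups.* Call a region *active* if T differs from ℓ somewhere in it. In a block whose template label is not ℓ, at least half the voxels have $x_v\ne\ell$. By (10) and r+1 ≥ εs, there are at most $C\beta^2/\varepsilon^{d+2}$ such blocks. Each meets at most C regions, since r ≤ L. Hence at most $k_0=\lceil C\beta^2/\varepsilon^{d+2}\rceil$ regions are active.

Put $k=k_0^2$, number the regions, and take a prime $p\in(n,2n]$. Try all maps $i\mapsto((ai+b)\bmod p)\bmod k$ with $a\not\equiv0\pmod p$. Two given regions collide under at most a 1/k fraction of these maps [22], so some map is injective on the active regions. Let $V_1,\dots,V_k$ be the voxel sets of the resulting groups.

*Local templates.* A region lies in a ball of radius 2L. The blocks meeting this ball form a connected adjacency graph, and by packing there are at most $C(\beta/\varepsilon^3)^d$ of them. As in (a), we can therefore list $(q\beta/\varepsilon)^{O(M)}$ patterns that include the restriction of T to the region.

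Let $\mathcal T_j$ consist of the labelings of $V_j$ that follow a listed pattern on at most one region and equal ℓ elsewhere. Then $T|_{V_j}\in\mathcal T_j$. Any two members of $\mathcal T_j$ differ on at most $CL^d$ voxels.

*The sum problem.* Write $\bar E=\sum_j\bar E_j$, where $\bar E_j$ depends only on $V_j$. For $S\in\mathcal T_j$ put $g_{j,S}=\bar E_j+\mu D(\cdot,S)$. Let m = β+1 and $Z=[-\tau,\tau]^m$, with τ chosen below. For a trial value Λ, define

$$Y_j=\{(\mathbb E_\pi h,\ t):\ \pi\text{ a mixture on }V_j,\ S\in\mathcal T_j,\ t\ge\mathbb E_\pi g_{j,S}\}+Z\qquad(1\le j\le k),$$

$$Y_0=\{(-h,\ t-\Lambda):\ h\in[0,n]^\beta,\ t\ge\Psi(h)\}+Z.$$

The unknown points are

$$p_j=\big(h(x|_{V_j}),\ g^\rho_{j,T|_{V_j}}(x|_{V_j})\big)\quad(j\ge1),\qquad p_0=-\sum_{j\ge1}p_j.$$

For j ≥ 1, answer a query R by applying Lemma 3 to R+Z for every $S\in\mathcal T_j$. If a point is found, shift it into R by a vector of Z. If R meets $p_j+Z$, then $p_j\in R+Z$, so a point is found. Queries to $Y_0$ are linear programs, and $p_0+Z\subseteq Y_0$ whenever

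$$\Lambda\ge\Lambda^*:=\Psi(h(x))+\sum_{j\ge1}g^\rho_{j,T|_{V_j}}(x|_{V_j}).$$

By (6), (11) and ρ ≥ 1, we have $\Lambda^*\le F_\rho(x)+C\varepsilon P$. Lemma 4, applied to these k+1 sets, and binary search now give a solution of (7) with $\Lambda\le\Lambda^*+\varepsilon$.

*Recovering a mixture.* Each returned point of $Y_j$, for j ≥ 1, comes with a mixture and a member of $\mathcal T_j$. Combine the mixtures with the coefficients in (7) to form $\pi_j$. Let $T'_j$ be the member of $\mathcal T_j$ belonging to $y_j$. The points making up $z_j$ have total weight η, so replacing their templates by $T'_j$ costs at most $C\eta\mu L^d$.

Let T′ be the union of the $T'_j$. Couple the $\pi_j$ by sampling all of them from one uniform variable in [0,1]. The resulting mixture π has support size at most the sum of their support sizes.

Let $h^\circ$ be the corresponding combination of the vectors h from $Y_0$. The first β coordinates of (7) give $\|\mathbb E_\pi h-h^\circ\|\le(k+1)\tau$. The last coordinate, together with $E\le\bar E$ and the convexity of Ψ, gives

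$$\mathbb E_\pi[E(y)+\mu D(y,T')]+\Psi(h^\circ)\le\Lambda+(k+1)\tau+Ck\eta\mu L^d.$$

Let J bound the absolute slopes of all the $\psi_b$, and choose

$$\tau=\frac{\varepsilon}{(k+1)(1+\beta J)},\qquad \frac1\eta=2k\,\lceil1/\varepsilon\rceil\,\lceil\beta/\varepsilon^2\rceil^d.$$

By (3), $s^{d-1}\le2P$, so $k\eta\mu L^d\le C\varepsilon P$. Therefore $\Phi(\pi,T')\le\Lambda+\varepsilon+C\varepsilon P$, as required.

Both k and 1/η are $(2\beta/\varepsilon)^{O(1)}$, so Lemma 4 contributes a factor $(2\beta/\varepsilon)^{O(\beta)}$ to the running time. The local patterns contribute $(q\beta/\varepsilon)^{O(M)}$. Everything else is polynomial in I and β/ε. ∎

## 5 Rounding and Approximation Analysis

It remains to turn a mixture into one segmentation. We let different cells copy different members of the mixture, and subdivide only the cells that remain undecided.

**Lemma 5.** *Given a mixture π and any labeling T, one can find in polynomial time a labeling $\hat x$ with*

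$$F(\hat x)\le\Phi(\pi,T)+C\beta(s^{d-1}-1).$$

*Proof.* Let $y^1,y^2,\dots$ be the support of π, and put $\bar h=\mathbb E_\pi h$. Choose a partition at scale s satisfying (5) with reference T. We maintain a partition, an upper bound $\bar E=\sum_Q\bar E_Q\ge E$ that is a sum over its cells, and a distribution $p_Q$ on the indices i for each cell Q. These satisfy

$$\sum_{Q,i}p_Q(i)\,h(y^i|_Q)=\bar h.\tag{12}$$

Their *value* is $\sum_{Q,i}p_Q(i)\bar E_Q(y^i|_Q)$. Initially every $p_Q$ equals π, and the value is at most $\Phi(\pi,T)-\Psi(\bar h)$.

For t = s, s/2, …, 2, perform the following two steps. At the start of round t, each unfrozen cell lies in a ball of radius 2t.

1. Minimize the value over the distributions of the unfrozen cells, subject to (12). This linear program has one equation per unfrozen cell and β further equations. In a basic optimal solution, at most β cells therefore use more than one index. Freeze all the other cells.
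2. Each unfrozen cell contains at most $Ct^d$ edges. By Lemma 1, some partition at scale t/2 cuts at most $Ct^{d-1}$ of them. Split the cell accordingly, let its pieces inherit its distribution, and replace the pairwise terms on the newly cut edges by the constant 1.

The invariants are preserved, and round t raises the value by at most $C\beta t^{d-1}$. Since d ≥ 2, these increases sum to at most $C\beta(s^{d-1}-1)$. When s = 1 there are no rounds.

Every unfrozen cell is now a single voxel v, with label probabilities $z_{va}$. Replace (12) by the requirement that the total count in bin b lie in $[\lfloor\bar h_b\rfloor,\lceil\bar h_b\rceil]$. Each variable occurs in one voxel equation and at most one bin, so this is a bipartite flow polytope with integral vertices. The value plus Ψ is affine on it, and the current point is feasible. An optimal vertex, together with the frozen cells, gives $\hat x$. ∎

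**Theorem 1.** *Let G be d-dimensional with d ≥ 2, let the pairwise terms lie in [0,1], and suppose a ρ-solver is available. For every rational ε > 0, a deterministic algorithm finds a labeling $\hat x$ such that*

$$F(\hat x)\le w(x)+\rho\,\theta(x)+\Psi(h(x))+\varepsilon\operatorname{Per}(x)\quad\text{for every labeling }x.$$

*Its time and number of solver calls can be bounded by*

*(a) $(qn)^{O(1+\beta/\varepsilon^d)}\operatorname{poly}(I)$, or*

*(b) $(q\beta/\varepsilon)^{O(\beta/\varepsilon^d)}\operatorname{poly}(I)$ when ε ≤ 1.*

*The degree of the polynomial does not depend on q, β or ε.*

*Proof.* For every P, round every pair of Proposition 1 by Lemma 5. Return the best of these labelings and the q constant labelings. If Per(x) = 0, then x itself is a candidate. Otherwise Proposition 1, Lemma 5 and (3) give $F(\hat x)\le F_\rho(x)+C\varepsilon\operatorname{Per}(x)$. Run the algorithm with ε/C in place of ε. ∎

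**Exact histograms.** To impose integer bounds $l_b\le h_b\le u_b$, add $\Lambda_0\operatorname{dist}(h_b,[l_b,u_b])$ to $\psi_b$. Take $\Lambda_0$ larger than $(\rho+\varepsilon)|\mathcal N|$ plus the range of $w+\Psi\circ h$. If any labeling meets the bounds, Theorem 1 forces $\hat x$ to meet them. The guarantee then holds against every labeling that does so.

**Corollary 1.** *Let G be d-dimensional with d ≥ 2, let w and Ψ be nonnegative, and let the pairwise terms be Potts terms whose weights are positive with ratio at most κ. For ε ≤ 1, problem (1), with or without feasible hard bounds on the bin counts, can be approximated in time*

$$(q\kappa\beta/\varepsilon)^{O(\beta(\kappa/\varepsilon)^d)}\operatorname{poly}(I)$$

*within a factor 1+ε if q = 2, and within a factor 2+ε for any q.*

*Proof.* Scale the objective so that the weights lie in [1/κ,1]. Then $\operatorname{Per}(x)\le\kappa\theta(x)$. Apply Theorem 1(b) with accuracy ε/κ and the solvers of §2.1. ∎

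The case q = 2 covers the epitome energy of [1] when its weight ratio is bounded. With one bin and w = 0, it gives an efficient approximation scheme for exactly balanced minimum bisection on these graphs.

## 6 Hardness Results

We now examine whether the dependence on β, ε and κ can be avoided. Consider 3-CNF formulas with m clauses in which each variable occurs at most B times. For suitable constants B and δ > 0, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least δm clauses [23, 24]. We use Gap-ETH [25, 26] in its bounded-occurrence form: for some B and some $\delta,c_0>0$, this cannot be done in time $O(2^{c_0m})$.

**Theorem 2.** *Fix d ≥ 2 and a grid neighborhood system as in §2.1. Consider two-label instances on cubic grids with unit Potts weights, w = 0, foreground bins that partition the voxels, $\psi_b(t)=(t-\hat{\mathcal H}_b)^2$, and n = O(β).*

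*(a) Under Gap-ETH there is c > 0 such that, for every fixed α ≥ 1, no α-approximation runs in time $2^{c\beta/\alpha^d}\operatorname{poly}(n)$.*

*(b) Unless P = NP, no polynomial-time algorithm achieves a constant factor, or a factor $\beta^{1/d-\gamma}$ for any fixed γ ∈ (0,1/d).*

*Proof.* Constants here may also depend on B and δ. Write every clause with exactly three literals, and append two fresh slack variables. The original clause is satisfied precisely when the slack variables can be set to make exactly three of the five literals true.

Fix an integer a with $a^d>B$, and let t ≥ 1 be an integer. Give each variable two cubes of side at, one for each of its literals. Place all the cubes disjointly in a cubic grid with $O(mt^d)$ voxels. The leftover voxels form a bin with target 0. Divide each cube into $t^d$ subcubes of side a, indexed by j. Give each occurrence of a variable its own position among the $a^d$ positions of a subcube. For every j, create the following bins within the j-th subcubes.

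- For each clause, the five voxels at the positions of its occurrences, in the cubes of its literals, form a bin with target 3. The corresponding voxels for the opposite literals form a bin with target 2.
- For each variable and each unused position, the two voxels at that position form a bin with target 1. Every variable has at least one such bin.

These bins partition the grid, and both β and n are $\Theta(mt^d)$.

If the formula is satisfiable, set the slack variables as above and take the cubes of the true literals as foreground. Every target is met, so the energy is $O(mt^{d-1})$.

Suppose instead that every assignment violates at least δm clauses. Fix a segmentation and an index j. Call a variable *clean* if its two j-th subcubes are constant and have opposite labels. An unclean variable costs at least 1, through an edge inside a subcube or a two-voxel bin. Read an assignment from the clean variables and extend it arbitrarily. Each violated clause either has an unclean variable among its five, or has count at most 2 in its bin with target 3. Index j therefore costs at least δm/B. Different indices use different edges and bins, so the energy is $\Omega(mt^d)$.

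The gap is Ω(t). For (a), take t to be a sufficiently large constant multiple of α, rounded up. Then $\beta/\alpha^d=O(m)$, with a constant independent of α. This choice also rules out constant factors in (b). For the remaining claim, take t to be a sufficiently large power of m, so that $\beta^{1/d-\gamma}=o(t)$. ∎

On these instances, Theorem 1(a) with ε = α−1 achieves any factor α ≥ 2 in time $2^{O((1+\beta/\alpha^d)\log\beta)}$. The lower bound thus matches up to the logarithm.

**Proposition 2.** *Consider two-label Potts instances on 3-D grids with one bin and weights in [0,1]. A polynomial-time α-approximation for them gives one for minimum bisection on arbitrary graphs. Unless P = NP, the guarantee of Theorem 1 with ρ = 1 cannot be obtained in time poly(I,1/ε).*

*Proof.* Given a graph on [ν] with ν even, use the nearest-neighbor grid $[\nu]^3$. Represent vertex i by the connected set $X_i=\{(i,j,1),(j,i,2):j\in[\nu]\}$. Give weight 1 to edges inside each $X_i$. For each graph edge ij with i < j, give weight $\nu^{-2}$ to the edge from (i,j,1) to (i,j,2). All other weights and all unary terms are 0. The bin counts foreground voxels of the form (i,i,1) and has penalty $(h-\nu/2)^2$.

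A labeling of energy below 1 is constant on each $X_i$ and encodes a bisection whose cost is $\nu^2$ times the energy. Every bisection arises in this way. A labeling of energy at least 1 can be replaced by any bisection. This proves the first claim. Since $\operatorname{Per}(x)\le3\nu^3$, taking $\varepsilon=1/(4\nu^5)$ would solve minimum bisection exactly, which is NP-hard [27]. ∎

## 7 Discussion and Conclusions

On d-dimensional graphs with bounded pairwise costs, adding an epitome preserves the guarantee of the underlying MRF solver up to an arbitrarily small multiple of the boundary area. The solver needs no modification. Each call is an ordinary MRF problem whose unary terms carry a price for each codeword and a bias toward a coarse shape. The output is a patchwork of such solutions.

The result is a worst-case guarantee, and we make no claim that the algorithm is practical for large codebooks. Theorem 2 shows that a guarantee in that regime must use some further property of the features. It remains open whether the dependence $2^{O(\beta\log\beta)}$, for fixed q and ε, can be reduced to $2^{O(\beta)}$.

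## References

[1] K. Motwani, N. Adluru, C. Hinrichs, A. Alexander, and V. Singh. Epitome driven 3-D Diffusion Tensor image segmentation: on extracting specific structures. In *NIPS*, 2010.

[2] C. Rother, T. Minka, A. Blake, and V. Kolmogorov. Cosegmentation of image pairs by histogram matching. In *CVPR*, 2006.

[3] L. Mukherjee, V. Singh, and C. Dyer. Half-integrality based algorithms for cosegmentation of images. In *CVPR*, 2009.

[4] D. Hochbaum and V. Singh. An efficient algorithm for co-segmentation. In *ICCV*, 2009.

[5] D. Greig, B. Porteous, and A. Seheult. Exact maximum a posteriori estimation for binary images. *J. Royal Stat. Soc. B*, 1989.

[6] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Trans. PAMI*, 2003.

[7] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

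[8] Y. Lim, K. Jung, and P. Kohli. Efficient energy minimization for enforcing statistics. arXiv:1307.7800.

[9] A. Osokin, D. Vetrov, and V. Kolmogorov. Submodular decomposition framework for inference in associative Markov networks with global constraints. arXiv:1103.1077.

[10] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[11] K. Fox, P. Klein, and S. Mozes. A polynomial-time bicriteria approximation scheme for planar bisection. In *STOC*, 2015.

[12] T. Inamdar, D. Lokshtanov, S. Saurabh, and V. Surianarayanan. Parameterized complexity of fair bisection: FPT-approximation meets unbreakability. arXiv:2308.10657.

[13] A. Feldmann and P. Widmayer. An O(n⁴) time algorithm to compute the bisection width of solid grid graphs. *Algorithmica*, 2015.

[14] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.*, 1976.

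[15] N. Alon and A. Graur. Efficient splitting of measures and necklaces. arXiv:2006.16613.

[16] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *SODA*, 2001.

[17] T. Bodineau, D. Ioffe, and Y. Velenik. Rigorous probabilistic analysis of equilibrium crystal shapes. *J. Math. Phys.*, 2000.

[18] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 2002.

[19] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[20] D. Dadush, F. Eisenbrand, and T. Rothvoss. From approximate to exact integer programming. In *IPCO*, 2023.

[21] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 1995.

[22] J. L. Carter and M. Wegman. Universal classes of hash functions. *J. Comput. Syst. Sci.*, 1979.

[23] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

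[24] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.

[25] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[26] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

[27] M. Garey, D. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1976.
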